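# Continuous knapsack sets with one non-divisible capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wolsey and Yaman showed that continuous knapsack sets with divisible capacities decompose into sets with one continuous variable, and that the latter have extended formulations of polynomial size. We show that adding almost any single capacity $d$ destroys both properties, whatever the $n$ distinct divisible capacities $c_1|\cdots|c_n$ are. For all but an exponentially small fraction of the residues of $d$ and the right hand side $b$ modulo $c_n$, and provided that $b\ge 2^nd$, every linear or semidefinite extended formulation has size $2^{\Omega(n)}$. The same size is needed just to close a fixed fraction of the integrality gap for all objectives. With one continuous variable and $c_n=2^{O(n)}$, the bound is tight up to the constant in the exponent. The proof applies a recent rank bound of Pelleriti and Pokutta to the digits of an arithmetic progression. An elementary construction shows that, for almost every $d$, the decomposition fails for some right hand side and bound.

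**Keywords:** continuous knapsack set, divisible capacities, extended formulation, lower bound, integrality gap.

**Mathematics Subject Classification:** 90C11, 90C22, 90C57

## 1 Introduction

Let $n\ge1$ and $m\ge0$, and put $M=\{1,\dots,m\}$ and $M_0=M\cup\{0\}$. A *chain* is a sequence of positive integers $c_1<\dots<c_n$ with $c_1|\cdots|c_n$. Given a chain and positive integers $d$, $b$ and $a_i$ for $i\in M$, consider the sets

$$\mathcal Y_\ge=\{(y,z,x)\in\mathbb Z^n_+\times\mathbb Z_+\times\mathbb R^{m+1}_+ : cy+dz+x(M_0)\ge b,\ x_i\le a_i,\ i\in M\},$$

$$\mathcal Y_\le=\{(y,z,x)\in\mathbb Z^n_+\times\mathbb Z_+\times\mathbb R^{m+1}_+ : cy+dz\le b+x(M_0),\ x_i\le a_i,\ i\in M\},$$

where $x(S)=\sum_{i\in S}x_i$. For $m=0$ we denote them by $\mathcal Q_\ge$ and $\mathcal Q_\le$. We also consider the pure integer set

$$\mathcal K=\{(y,z)\in\mathbb Z^{n}_+\times\mathbb Z_+ : cy+dz\le b\}.$$

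Without the variable $z$, these sets are well understood. Marcotte [10] describes $\operatorname{conv}(\mathcal K)$ with $n$ rounding inequalities. Building on Pochet and Wolsey [12], Wolsey and Yaman [14] show that $\operatorname{conv}(\mathcal Q_\ge)$ and $\operatorname{conv}(\mathcal Q_\le)$ have extended formulations of size $O(n^2)$. They also obtain $\operatorname{conv}(\mathcal Y_\ge)$ and $\operatorname{conv}(\mathcal Y_\le)$ by intersecting the bounds with $2^m$ such hulls, and they ask which other structured sets behave similarly.

The nearest candidates have one capacity outside the chain. One might hope that the results persist for most values of $d$, or at least for a simple chain such as $1,2,4,\dots$. We show that they do not.

Fix any chain, and draw $d\in\{1,\dots,c_n\}$ and $b\in\{1,\dots,c_n^3\}$ uniformly and independently. Then, with probability $1-2^{-\Omega(n)}$:

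- Every linear or semidefinite extended formulation of the hull of any of the five sets has size $2^{\Omega(n)}$.
- For fixed $\varepsilon>0$, the same holds for every relaxation that closes a fraction $\varepsilon$ of the integrality gap for all objectives. The implied constants then depend on $\varepsilon$.
- The decomposition of $\operatorname{conv}(\mathcal Y_\ge)$ fails for these capacities, with $m=1$ and a suitable bound and right hand side.

Conversely, enumerating values of $z$ gives formulations of $\operatorname{conv}(\mathcal Q_\ge)$ and $\operatorname{conv}(\mathcal Q_\le)$ of size $O(n^2\min\{1+b/d,c_n\})$. For the powers of two, the typical minimum size is therefore $2^{\Theta(n)}$.

Superpolynomial lower bounds for 0-1 knapsack polytopes were first proved by Pokutta and Van Vyve [13] and by Avis and Tiwary [2]. The bound $2^{\Omega(\sqrt n)}$ of [13] rose to $2^{\Omega(n/\log n)}$ through the work of Göös, Jain and Watson [8]. Pelleriti and Pokutta [11] recently reached $2^{\Omega(n)}$, also for semidefinite formulations. In these instances the weights are designed to encode a hard combinatorial problem. Here all capacities but one are prescribed and divisible, and the last one is typical. For the powers of two, an instance with $m=0$ is specified by just two integers of $O(n)$ bits.

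Average-case lower bounds are known for stable set polytopes (Braun, Fiorini and Pokutta [5]), but we know of no earlier one for knapsack sets. As for the decomposition, Dash, Günlük and Wolsey [6] give an example with three integer variables in which a facet has different non-zero coefficients on the continuous variables.

Section 2 states the rank bound of [11], on which our lower bound depends. Section 3 shows that the digits of $b-dz$ supply the independence that this bound requires. Section 4 proves the lower and upper bounds. Section 5 treats the decomposition, and Section 6 gives two open questions.

## 2 Extended formulations and bounded independence

Let $\mathcal Y$ be one of the five sets, and let $\mathcal R$ be its linear relaxation. A *formulation of size $s$* is a set $P\supseteq\mathcal Y$ that is the projection of a set defined by linear equations and one linear matrix inequality of order $s$. Diagonal matrices give the linear formulations with $s$ inequalities. We say that $P$ *closes a fraction $\varepsilon$ of the gap* if

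$$\inf_P G\ \ge\ \min_{\mathcal R}G+\varepsilon\Big(\min_{\mathcal Y}G-\min_{\mathcal R}G\Big)$$

for every affine function $G$ that is bounded below on $\mathcal R$. An extended formulation of $\operatorname{conv}(\mathcal Y)$ has this property with $\varepsilon=1$.

The *psd rank* of a nonnegative matrix $A$ is the least $r$ such that $A_{ij}=\operatorname{tr}(U_iV_j)$ for positive semidefinite matrices $U_i,V_j$ of order $r$. A random string in $\{-1,1\}^\nu$ is *$t$-wise uniform* if its restriction to any set of at most $t$ coordinates is uniformly distributed.

We use two known results. The first is the factorization theorem of Yannakakis [15] and of Gouveia, Parrilo and Thomas [9]; see also [11, Theorem 2.4]. The second is the semidefinite part of [11, Main Theorem 1].

**Theorem 2.1.** *i) If $P$ is a formulation of size $s$, the affine functions $G_i$ are nonnegative on $P$, and the points $v_j$ lie in $P$, then the matrix $(G_i(v_j))$ has psd rank at most $s+1$.*

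*ii) There are absolute constants $\alpha_1,\alpha_2>0$ with the following property. Let $t\ge1$, $0<\rho<1$ and $\delta>0$. Let $(\sigma^i)_{i\in I}$ and $(\tau^j)_{j\in J}$ be finite families in $\{-1,1\}^\nu$, with repetitions allowed, and let $F_j$, $j\in J$, be polynomials of degree at most $t$. Suppose that*

*a. $\sigma^i$ and $\tau^j$ are $2t$-wise uniform when $i$ and $j$ are uniform,*

*b. $A_{ij}=F_j(\sigma^i)\in[0,1]$ for all $i$ and $j$,*

*c. $\mathbb E\,F_j(\tilde\tau^j)\le-\delta$, where $j$ is uniform and $\tilde\tau^j$ is obtained by flipping each coordinate of $\tau^j$ independently with probability $(1-\rho^2)/2$.*

*Then $\delta\exp\big(\alpha_1t(1-\rho)^{3/2}\big)\le\alpha_2(\operatorname{rank}_{\rm psd}A)^2$.*

Condition (a) requires exact uniformity, whereas our strings are only approximately uniform. We correct this by reweighting, using the duality with low-degree polynomials found in Austrin and Håstad [1].

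For $S\subseteq\{1,\dots,\nu\}$, let $\chi_S(\sigma)=\prod_{i\in S}\sigma_i$. For a distribution $\mu$ on strings, let $\hat\mu(S)=\mathbb E_\mu\chi_S$. Let $B$ be the number of sets $S$ with $|S|\le4t$.

**Lemma 2.2.** *If $\sum_{1\le|S|\le4t}\hat\mu(S)^2<1/(4B)$, then some $2t$-wise uniform distribution with rational probabilities is supported within the support of $\mu$.*

*Proof.* It suffices to show that the origin lies in the convex hull of the integer vectors $(\chi_S(\sigma))_{1\le|S|\le2t}$, $\sigma\in\operatorname{supp}\mu$. If it does not, there is a polynomial $g=\sum_{1\le|S|\le2t}g_S\chi_S$ with $\sum g_S^2=1$ that is positive on $\operatorname{supp}\mu$.

Denote the sum in the statement by $\eta^2$. By Cauchy–Schwarz, $|g|\le\sqrt B$ and $\mathbb E_\mu g\le\eta$. The polynomial $g^2$ has degree at most $4t$. Under the uniform distribution it has mean $1$ and second moment at most $B$. Parseval's identity and Cauchy–Schwarz now give

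$$1-\eta\sqrt B\ \le\ \mathbb E_\mu g^2\ \le\ \sqrt B\,\mathbb E_\mu g\ \le\ \eta\sqrt B.$$

Thus $\eta^2\ge1/(4B)$, a contradiction. $\square$

## 3 The digits of the residual right hand side

In this section we fix integers $t\ge\ell\ge6$ and put

$$L=2^\ell,\qquad h=64\ell t,\qquad u=2^h,\qquad p=64Lh,\qquad \nu=\ell p.$$

We encode the *symbols* $0,\dots,L-1$ by the elements of $\{-1,1\}^\ell$. A string in $\{-1,1\}^\nu$ then consists of $p$ symbols, and from now on a subscript on a string refers to a symbol. Since $1024e\le L^2$ and $\ell^2\le L$,

$$B\le\Big(\frac{e\nu}{4t}\Big)^{4t}=(1024e\,\ell^2L)^{4t}\le L^{16t}=u^{1/4}.\tag{1}$$

Let $C_0|C_1|\cdots|C_p$ be integers with $C_0\ge u^2$ and $q_i=C_i/C_{i-1}\ge L$ for $i=1,\dots,p$. For an integer $v$, define

$$D_i(v)=\lfloor v/C_{i-1}\rfloor\bmod q_i,\qquad f_i(v)=\frac{v\bmod C_i}{C_i}.$$

Then $D_i(v)/q_i\le f_i(v)<(D_i(v)+1)/q_i$. To convert these digits into symbols, take $\xi\in\{0,\dots,L-1\}^p$ and define the string $\tau(v,\xi)$ by

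$$\tau_i(v,\xi)=\Big\lfloor\frac{L\,D_i(v)+\xi_i}{q_i}\Big\rfloor .$$

**Observation 3.1.** *i) If $v$ is uniform modulo $C_p$, the digits $D_i(v)$ are independent and uniform. If $\xi$ is uniform and independent of $v$, then $\tau(v,\xi)$ is a uniform string.*

*ii) If $\tau_i(v,\xi)=0$, then $f_i(v)<2/L$.*

*Proof.* Each digit vector arises from exactly $C_0$ residues modulo $C_p$. Hence the numbers $LD_i(v)+\xi_i$ are independent and uniform on $\{0,\dots,Lq_i-1\}$, which gives (i). In (ii), $D_i(v)/q_i<1/L$ and $1/q_i\le1/L$. $\square$

Call the pair $(d,b)$ *typical* if both of the following conditions hold.

- **(A)** $\sum_{i=1}^pf_i(b-dz)\ge p/4$ for every integer $z$ with $0\le z<Lu$.
- **(B)** Some $2t$-wise uniform distribution with rational probabilities is supported on strings $\tau(b-dz,\xi)$ with $z\in\{0,\dots,u-1\}$.

Both conditions depend only on the residues of $d$ and $b$ modulo $C_p$.

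**Proposition 3.2.** *At most a fraction $9u^{-1/2}$ of the pairs of residues modulo $C_p$ are not typical.*

*Proof.* Let $d$ and $b$ be independent and uniform modulo $C_p$. For each fixed $z$, the residue $b-dz$ is uniform and independent of $d$.

*Condition (A).* The variables $D_i(b-dz)/q_i$ are independent, lie in $[0,1]$ and have mean at least $63/128$. By Hoeffding's inequality, their sum is below $p/4$ with probability at most $e^{-p/10}$. So (A) fails with probability at most $Lu\,e^{-p/10}\le1/u$.

*Condition (B).* Given $(d,b)$, let $\mu$ be the distribution of $\tau(b-dz,\xi)$ for independent uniform $z\in\{0,\dots,u-1\}$ and $\xi$. Fix $S\ne\emptyset$ and put $H(v)=\mathbb E_\xi\,\chi_S(\tau(v,\xi))$. Then

$$\hat\mu(S)=\frac1u\sum_{z=0}^{u-1}H(b-dz).$$

The function $H$ has period $C_p$, satisfies $|H|\le1$, and is constant on each block $\{jC_0,\dots,(j+1)C_0-1\}$. By Observation 3.1(i), its values on the $C_p/C_0$ blocks of one period sum to zero.

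Let $z\ne z'$ lie in $\{0,\dots,u-1\}$, and put $g=\gcd(z-z',C_p)<u$. Conditional on $b-dz\equiv v$, the residue $b-dz'\equiv v+d(z-z')$ is uniform on the $C_p/g$ residues congruent to $v$ modulo $g$. The number of these residues in any one block differs from $C_0/g$ by less than one. So the conditional mean of $H(b-dz')$ has absolute value at most

$$\frac{g}{C_p}\cdot\frac{C_p}{C_0}\le\frac1u .$$

Thus $|\mathbb E\,H(b-dz)H(b-dz')|\le1/u$, and expanding the square gives $\mathbb E\,\hat\mu(S)^2\le2/u$. By Markov's inequality and (1), the hypothesis of Lemma 2.2 fails with probability at most $8B^2/u\le8u^{-1/2}$. $\square$

The strings in (B) will correspond to feasible points. We also need strings that correspond to objective functions. Call a string $\sigma$ *expensive* if

$$\sum_{i:\sigma_i=0}f_i(b-dz)\ge8h\quad\text{for every integer } z \text{ with } 0\le z<Lu.\tag{2}$$

**Lemma 3.3.** *If (A) holds, then some $2t$-wise uniform distribution with rational probabilities is supported on expensive strings.*

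*Proof.* Let $\sigma$ be uniform. For fixed $z$, the left hand side of (2) is a sum of independent variables in $[0,1]$, and its mean is at least $p/(4L)=16h$. By Chernoff's bound it is below $8h$ with probability at most $e^{-2h}$. Hence the fraction $\pi$ of strings that are not expensive satisfies $\pi\le Lu\,e^{-2h}\le1/u$.

Let $\mu$ be uniform on the expensive strings. For $S\neq\emptyset$, the function $\chi_S$ sums to zero over all strings, so $|\hat\mu(S)|\le\pi/(1-\pi)\le2/u$. By (1), $4B/u^2<1/(4B)$, and Lemma 2.2 applies. $\square$

## 4 The size of formulations

### 4.1 A lower bound

We first put the five sets in a common form. Define the affine function

$$w=\begin{cases}cy+dz+x(M_0)-b&\text{for }\mathcal Y_\ge\text{ and }\mathcal Q_\ge,\\ x(M_0)&\text{for }\mathcal Y_\le\text{ and }\mathcal Q_\le,\\ 0&\text{for }\mathcal K.\end{cases}$$

**Observation 4.1.** *On $\mathcal R$ we have $w\ge0$ and $cy+dz\le b+w$. Every $(y,z)\ge0$ with $cy+dz\le b$ extends to a point of $\mathcal R$ with $w=0$, and this point lies in $\mathcal Y$ if $(y,z)$ is integral.*

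For the extension, take $x=0$ in the $\le$ case. In the $\ge$ case, take $x_0=b-cy-dz$ and $x_i=0$ for $i\in M$.

**Theorem 4.2.** *There are absolute constants $\kappa,k_0>0$ with the following property. Let $c_1,\dots,c_n$ be a chain, let $0<\varepsilon\le1$, and let $k\le n$ be an integer with $\varepsilon^4k\ge k_0$. Then there is a set $E$, containing at most a fraction $2^{-\kappa\varepsilon^3k}$ of the pairs of residues modulo $c_k$, for which the following holds.*

*If $(d,b)\bmod c_k\notin E$ and $b\ge2^kd$, then every formulation of $\mathcal Y_\ge$, $\mathcal Y_\le$, $\mathcal Q_\ge$, $\mathcal Q_\le$ or $\mathcal K$ that closes a fraction $\varepsilon$ of the gap has size at least $2^{\kappa\varepsilon^3k}$.*

*Proof.* All implied constants are absolute.

**Step 1. Parameters.** Let $L=2^\ell$ be the power of two with $64/\varepsilon\le L<128/\varepsilon$, and put

$$t=\Big\lfloor\frac{k}{4100\,\ell^2L}\Big\rfloor .$$

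Since $k\ge k_0(L/128)^4$, we have $t\ge\ell\ge 6$ when $k_0$ is large. Define $h$, $u$ and $p$ as in Section 3. Then $2h+1+\ell p\le4100\,\ell^2Lt\le k$, so we may set

$$C_i=c_{2h+1+i\ell},\qquad i=0,\dots,p.$$

Each capacity in a chain is at least twice the previous one. Hence $C_0\ge u^2$ and $C_i/C_{i-1}\ge L$, and also $C_p|c_k$.

Let $E$ consist of the pairs that are not typical. By Proposition 3.2, their fraction is at most $9u^{-1/2}\le2^{-t}$. Fix a typical pair with $b\ge2^kd$, and a formulation $P$ of size $s$ that closes a fraction $\varepsilon$ of the gap.

**Step 2. Objective functions.** For $i=1,\dots,p$ and for a string $\sigma$, define the affine functions

$$r_i=\frac1{C_i}\Big(b+w-dz-\sum_{j:\,c_j\ge C_i}c_jy_j\Big),\qquad G_\sigma=\sum_{i:\sigma_i=0}r_i+8h\Big(w+\frac z{Lu}\Big).$$

By Observation 4.1, every term of $G_\sigma$ is nonnegative on $\mathcal R$. All terms vanish at the point of $\mathcal R$ with $y=(0,\dots,0,b/c_n)$ and $z=w=0$. Thus $\min_{\mathcal R}G_\sigma=0$.

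Now let $\sigma$ be expensive, and consider a point of $\mathcal Y$. If $w\ge1$ or $z\ge Lu$, then $G_\sigma\ge8h$. Otherwise $C_ir_i-w$ is an integer greater than $-1$ and congruent to $b-dz$ modulo $C_i$. This gives $r_i\ge f_i(b-dz)$, so $G_\sigma\ge8h$ by (2). Hence $\min_{\mathcal Y}G_\sigma\ge8h$, and

$$G_\sigma\ge8\varepsilon h\quad\text{on }P\text{, for every expensive }\sigma.\tag{3}$$

**Step 3. Feasible points.** For $z\in\{0,\dots,u-1\}$ we have $b-dz\ge0$, because $u\le2^k$. Choose $y\in\mathbb Z^n_+$ greedily, so that

$$\sum_{j\ge l}c_jy_j=c_l\lfloor(b-dz)/c_l\rfloor,\qquad l=1,\dots,n.$$

Extend $(y,z)$ to a point $v_z\in\mathcal Y$ with $w=0$. At this point $r_i=f_i(b-dz)$ for all $i$. For every string $\sigma$, define

$$F_z(\sigma)=\frac{G_\sigma(v_z)-8\varepsilon h}{2p}=\frac1{2p}\Big(\sum_{i=1}^p\mathbf 1[\sigma_i=0]\,f_i(b-dz)+\frac{8hz}{Lu}-8\varepsilon h\Big).$$

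Each indicator depends on $\ell$ coordinates, so $F_z$ has degree at most $\ell\le t$. Moreover $F_z\le1$ everywhere, and $F_z(\sigma)\ge0$ for expensive $\sigma$ by (3).

**Step 4. The rank bound.** Clearing denominators in Lemma 3.3 and in (B) gives two finite $2t$-wise uniform families. The first consists of expensive strings. The second consists of strings $\tau^j=\tau(b-dz_j,\xi^j)$ with $0\le z_j<u$, and we attach the polynomial $F_{z_j}$ to the index $j$. Conditions (a) and (b) of Theorem 2.1(ii) hold. By (3) and Theorem 2.1(i), the resulting matrix has psd rank at most $s+1$.

To check (c), take $\rho=1-1/(\ell L)$. Each coordinate is flipped with probability at most $1-\rho$, so each symbol changes with probability at most $1/L$. Since $2t\ge\ell$, the symbol $\tau^j_i$ is uniform. Therefore $\tilde\tau^j_i$ is uniform and independent of the flips. Using Observation 3.1(ii), we obtain

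$$\mathbb E\big[\mathbf 1[\tilde\tau^j_i=0]\,f_i(b-dz_j)\big]\le\frac2L\Pr[\tau^j_i=0]+\Pr[\tilde\tau^j_i=0,\ \tilde\tau^j_i\ne\tau^j_i]\le\frac3{L^2}.$$

As $p=64Lh$ and $\varepsilon\ge64/L$, it follows that

$$\mathbb E\,F_{z_j}(\tilde\tau^j)\le\frac1{2p}\Big(\frac{192h}L+\frac{8h}L-\frac{512h}L\Big)\le-\frac1{L^2}.$$

Theorem 2.1(ii) now gives

$$\alpha_2L^2(s+1)^2\ge\exp\big(\alpha_1t(\ell L)^{-3/2}\big).\tag{4}$$

Because $\ell^{7/2}=O(\sqrt L)$,

$$t\ \ge\ t(\ell L)^{-3/2}=\Omega(k\,\ell^{-7/2}L^{-5/2})=\Omega(\varepsilon^3k).$$

Also $\varepsilon^3k\ge k_0L/128$, so for large $k_0$ the factor $\alpha_2L^2$ in (4) is absorbed by the exponential. Both claimed bounds follow for a sufficiently small $\kappa$. $\square$

Grouping coordinates into symbols to reach small values of $\varepsilon$ follows the treatment of stable sets in [11].

### 4.2 An extended formulation for $\mathcal Q_\ge$ and $\mathcal Q_\le$

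**Proposition 4.3.** *Both $\operatorname{conv}(\mathcal Q_\ge)$ and $\operatorname{conv}(\mathcal Q_\le)$ have linear extended formulations of size $O(n^2\min\{1+b/d,c_n\})$.*

*Proof.* The affine bijection $(y,z,x_0)\mapsto(y,z,w)$ takes $\mathcal Q_\ge$ onto $\mathcal Q_\le$, so it suffices to treat $\mathcal Q_\ge$. Its hull is a polyhedron whose recession cone is the nonnegative orthant.

Let $(y,z,x_0)$ be a vertex with $z\ge1$. If $w\ge d$, it is the midpoint of the feasible points $(y,z\pm1,x_0)$. If $x_0\ge d$, it is the midpoint of the feasible points $(y,z\pm1,x_0\mp d)$. Neither is possible, so $|cy+dz-b|<d$.

Suppose that $z\ge c_n$ and $cy\ge dc_n$. Add up the units of $y$ in order of decreasing capacity. Each partial sum is a multiple of the next capacity, so the partial sums cannot skip $dc_n$. Thus some integral $y'$ with $0\le y'\le y$ has $cy'=dc_n$. The vertex is then the midpoint of the feasible points $(y\mp y',z\pm c_n,x_0)$, a contradiction.

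So every vertex satisfies $z<b/d+1$, and either $z<c_n$ or $z>b/d-c_n-1$. This leaves at most $\min\{b/d+2,\,2c_n+2\}$ values of $z$. Fixing one of them leaves a set with divisible capacities. Its hull has a formulation of size $O(n^2)$ by [14, Section 4.2], or is an orthant if $b-dz\le0$. We combine these formulations by Balas' theorem on unions of polyhedra [3] and add the recession cone. $\square$

When $b/d$ is about $2^k$ and $k\le n$, Theorem 4.2 shows that, for almost all residues, this enumeration is optimal up to a polynomial. Taking $k=n$ gives the statement in the introduction.

**Corollary 4.4.** *Fix $\varepsilon\in(0,1]$. For any chain, let $d\in\{1,\dots,c_n\}$ and $b\in\{1,\dots,c_n^3\}$ be independent and uniform. With probability $1-2^{-\Omega(n)}$, every formulation of any of the five sets that closes a fraction $\varepsilon$ of the gap has size $2^{\Omega(n)}$. If $c_n=2^{O(n)}$, the minimum size for $\mathcal Q_\ge$ and $\mathcal Q_\le$ is then $2^{\Theta(n)}$.*

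*Proof.* The residues of $d$ and $b$ modulo $c_n$ are independent and uniform. Also $\Pr[b<2^nd]\le2^n/c_n^2\le2^{2-n}$. Apply Theorem 4.2 with $k=n$, and Proposition 4.3. $\square$

Two other choices of parameters are of interest.

First, take $\varepsilon=n^{-1/5}$. With probability tending to one, closing even this vanishing fraction of the gap requires size $2^{\Omega(n^{2/5})}$. The error here is measured against the integrality gap, whereas approximate formulations such as Bienstock's [4] measure it against the optimal value.

Second, apply the theorem to the chain $c_1,\dots,c_{n-1}$, with $k=\lfloor n/2\rfloor$ and $c_n<d\le c_n+c_k$. For large $b$, increasing the largest capacity of a chain by a relative amount of at most $2^{-n/2}$ typically raises the size from $O(n^2)$ to $2^{\Omega(n)}$.

## 5 The two-sided knapsack set and the decomposition

We now turn to two other conclusions of Wolsey and Yaman. Call $cy+dz$ the *load* of $(y,z)$, and let $\mathcal P[\beta,\beta']$ be the convex hull of the points of $\mathbb Z^{n+1}_+$ with load in $[\beta,\beta']$. For divisible capacities, [14, Theorem 3.3] states that

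$$\mathcal P[\beta,\beta']=\mathcal P[\beta,\infty]\cap\mathcal P[0,\beta'].\tag{5}$$

For $m=1$, the decomposition in [14, Section 3] reads

$$\operatorname{conv}(\mathcal Y_\ge)=\operatorname{conv}(\mathcal Q^\emptyset)\cap\operatorname{conv}(\mathcal Q^{\{1\}})\cap\{0\le x_1\le a_1\}.\tag{6}$$

Here the two relaxations are the subsets of $\mathbb Z^{n+1}_+\times\mathbb R^2$ given by

$$\mathcal Q^\emptyset:\quad cy+dz+x_0\ge b-a_1,\quad x_0\ge0,$$

$$\mathcal Q^{\{1\}}:\quad cy+dz+x_0+x_1\ge b,\quad x_0+x_1\ge0.$$

**Lemma 5.1.** *Suppose that there are $i<j$ with*

$$c_i\le d\bmod c_j\le c_j/3\qquad\text{and}\qquad c_i/3<d\bmod c_i<c_i/2.\tag{7}$$

*Then (5) fails for some integers $0<\beta<\beta'$, and (6) fails for $b=\beta'$ and $a_1=\beta'-\beta$.*

*Proof.* Write $d=\lambda c_j+\theta c_i+r$, where $r=d\bmod c_i$ and $\theta c_i+r=d\bmod c_j$. Put $q=c_j/c_i$. By (7), we have $\theta\ge1$, $q>3\theta+1$ and $c_i\ge5$. Set

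$$T=(3\lambda+1)c_j,\qquad\beta=T+1,\qquad\beta'=T+c_i-1.$$

It suffices to work in the face on which the only non-zero integer variables are $(y_i,y_j,z)$. Consider the following nonnegative integer points.

| point | $(y_i,y_j,z)$ | load |
|---|---|---|
| $v^0$ | $(0,\ 3\lambda+1,\ 0)$ | $T$ |
| $v^1$ | $(q-\theta,\ 2\lambda,\ 1)$ | $T+r$ |
| $v^2$ | $(q-2\theta,\ \lambda,\ 2)$ | $T+2r$ |
| $v^3$ | $(q-3\theta-1,\ 0,\ 3)$ | $T+3r-c_i$ |
| $v^4$ | $(1,\ 3\lambda+1,\ 0)$ | $T+c_i$ |

The three middle loads lie in $[\beta,\beta']$. Therefore

$$\bar v=\tfrac13(v^0+2v^2)=\tfrac13(v^1+v^3+v^4)$$

lies in both $\mathcal P[0,\beta']$ and $\mathcal P[\beta,\infty]$.

On this face the load equals

$$c_j(y_j+\lambda z)+c_iy_i+(\theta c_i+r)z.$$

At an integer point, the sum of the last two terms is either zero or at least $c_i$. So every integer point with load in $[\beta,\beta']$ satisfies $y_j+\lambda z\le3\lambda$. At $\bar v$ this expression equals $3\lambda+1/3$, so (5) fails.

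Now extend each $v^l$ by setting $x_0=0$ and $x_1$ equal to $\beta'$ minus its load. The extensions of $v^0$ and $v^2$ lie in $\mathcal Q^{\{1\}}$, and those of $v^1$, $v^3$ and $v^4$ lie in $\mathcal Q^\emptyset$. The load of $\bar v$ lies in $[\beta,\beta']$, so its extension belongs to the right hand side of (6).

If this extension belonged to $\operatorname{conv}(\mathcal Y_\ge)$, it would lie in the face on which $x_0=0$ and the knapsack constraint is tight. That face projects onto $\mathcal P[\beta,\beta']$, a contradiction. $\square$

**Example 5.1.** Add $d=11$ to the powers of two, and take $c_i=8$ and $c_j=64$. Every nonnegative integer solution of

$$65\le8y_i+64y_j+11z\le71$$

has $y_j=0$. However, the point $(4,\frac13,\frac43)$ lies in both one-sided hulls.

**Theorem 5.2.** *For every chain, all but a fraction of at most $(39/40)^{\lfloor(n-1)/10\rfloor}$ of the residues of $d$ modulo $c_n$ have the following property: (5) fails for some $\beta,\beta'$, and (6) fails for some $a_1,b$.*

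*Proof.* Let $d$ be uniform modulo $c_n$. For $0\le l<\lfloor(n-1)/10\rfloor$, take $i=10l+6$ and $j=i+5$. Put

$$q'=c_i/c_{i-5},\quad q=c_j/c_i,\quad D'=\lfloor d/c_{i-5}\rfloor\bmod q',\quad D=\lfloor d/c_i\rfloor\bmod q.$$

Condition (7) holds whenever $q'/3<D'\le q'/2-1$ and $1\le D\le q/3-1$. Since $q,q'\ge32$, these two events have probabilities at least $\frac16-\frac1{16}>\frac1{10}$ and $\frac13-\frac1{16}>\frac14$. All the digits involved, over all $l$, are independent. The claim follows from Lemma 5.1. $\square$

## 6 Conclusion

For every long chain, almost every additional capacity rules out the decomposition of Wolsey and Yaman. For almost all large right hand sides, it also rules out subexponential linear and semidefinite formulations. For $\mathcal Q_\ge$ and $\mathcal Q_\le$ with $c_n=2^{O(n)}$, enumerating the additional variable is then optimal up to a polynomial.

Our constant $\kappa$ is small, and we have not tried to optimize it. We do not know whether the typical size is at least $(b/d)^{1-o(1)}$ when $b/d=2^{o(n)}$.

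The proof also does not exhibit a hard pair $(d,b)$. For the powers of two, can a pair that forces size $2^{\Omega(n)}$ be constructed deterministically in polynomial time?
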